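# Self-Tuned Neutral States in Ensembles of Complex Riccati Equations: A Stable Mean Field with Infinite-Dimensional Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pazó–Cestnik reduction of complex Riccati ensembles with Lorentzian heterogeneity requires the imaginary part of the drive to keep one sign. We show that without this condition no finite-dimensional reduction exists in general, even at late times. The coupling can tune the imaginary drive to zero, and for the linear coupling $-JZ$ such a neutral state exists for every $J$ above an explicit threshold. We obtain its mean field exactly and prove local nonlinear stability, within the Pazó–Cestnik ansatz, whenever a certain $3\times3$ matrix is stable. If its mean field is not real, a stable neutral state retains weak input pulses forever. The best prediction of its late-time susceptibility from $d$ variables depending continuously on the pulse then has an error of exact order $d^{-2}$.

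***Introduction.—*** Some infinite populations of heterogeneous units obey a few ordinary differential equations (ODEs). The main examples are phase oscillators [1] and quadratic integrate-and-fire neurons [2] with Lorentzian heterogeneity. For planar units, Cestnik and Martens reduced arrays of identical complex Riccati equations [3], and Lie-theoretic reductions of identical planar units have since been developed and classified [4,5].

Pazó and Cestnik treated the heterogeneous Riccati ensemble [6]. They found an invariant family of densities, each with a center and a width, and obtained three complex ODEs by a residue calculation. In their examples the width collapses and one complex ODE describes the attractors. They point out that the method breaks down if a certain imaginary drive changes sign. This leaves open whether a switching rule, or a few more variables, could remove the restriction.

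In this Letter we show that neither can. For an open set of couplings and initial conditions, the ensemble settles exactly on the boundary between the two signs. The mean field converges to an explicit value, but the width does not collapse. The ensemble then has a permanent memory, and we determine, up to constant factors, how many variables are needed to store it to a given accuracy.

Related phenomena are known in other systems. They include self-tuning to a bifurcation [7], continua of neutral states in higher-dimensional Kuramoto models [8], and echoes in spins, optical media and oscillators [9,10]. Our stability proof follows the usual scheme for nonlinear Landau damping, namely a Volterra equation and a bootstrap in the frame of the free flow [11,12]. See Ref. [13] for states with both locked and drifting units. Here the observable is unbounded and its response kernel does not decay, so the estimates are derived from the beginning.

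***The ensemble and the sign condition.—*** We consider the thermodynamic limit of

$$\dot z_j=z_j^2+\eta_j+F(t),\qquad F=i\Gamma+f(Z)+I(t). \tag{1}$$

Here $Z=X+iY$ is the average of the $z_j$, $\Gamma$ is real, $f=f_r+if_i$ is a $C^2$ function of $(X,Y)$, and $I$ is a complex input. The $\eta_j$ have a Lorentzian density $g$ with center $\eta_0$ and half-width $\delta>0$. We write $h=\operatorname{Im}F$.

As shown in Ref. [6], the conditional densities

$$\rho(z|\eta)=\frac{\alpha^2}{\pi(|z-q|^2+\alpha^2)^2} \tag{2}$$

keep their form, with center $q(\eta,t)=x+iy$ and width $\alpha(\eta,t)>0$ obeying

$$\dot q=q^2-\alpha^2+\eta+F,\qquad \dot\alpha=2x\alpha,\qquad Z=\int g\,q\,d\eta . \tag{3}$$

All our results concern the exact system (3). A solution is required to have $Z$ continuous and $\int g|q|\,d\eta$ locally bounded in time. As in the simulations of Ref. [6], the initial values $q_0$ and $\alpha_0>0$ are independent of $\eta$.

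For $I=0$, the equation for the attractors in Ref. [6] is

$$\dot Z=Z^2+\eta_0\pm i\delta+i\Gamma+f(Z),\qquad \pm=\operatorname{sgn}h. \tag{4}$$

***Neutral states.—*** Introduce the variables

$$r=\sqrt{y^2+\alpha^2},\qquad w=x+ir,\qquad m=y/r,\qquad n=\alpha/r .$$

Then $q=\operatorname{Re}w+im\operatorname{Im}w$, and Eq. (3) becomes

$$\dot w=w^2+\eta+\operatorname{Re}F+imh,\qquad \dot m=(1-m^2)\,h/r. \tag{5}$$

The variable $m$ integrates $h$ without any leak. A feedback from $Y$ to $h$ can therefore drive $h$ to zero with no tuning of parameters.

Let $W(Z)$ be the root of

$$W^2+\eta_0+f_r(Z)+i\delta=0 \tag{6}$$

with $\operatorname{Re}W<0<\operatorname{Im}W$. Our first result restricts the possible steady mean fields. It is proved, like the two theorems below, in the Supplemental Material.

**Proposition 1.** *Let $I=0$, with arbitrary $q_0$ and $\alpha_0>0$. Suppose that a solution exists for all $t\ge0$ and that $Z(t)\to Z_\infty$. Put $h_\infty=\Gamma+f_i(Z_\infty)$. Then one of the following holds:*

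*(i) $h_\infty\neq0$, $X_\infty<0$, and $Z_\infty$ is an equilibrium of Eq. (4);*

*(ii) $h_\infty=0$, $X_\infty=\operatorname{Re}W(Z_\infty)$, and $|Y_\infty|\le\operatorname{Im}W(Z_\infty)$.*

We call $Z_*$ a *neutral point* if it satisfies (ii) with strict inequality. We then set

$$W_*=W(Z_*)=X_*+ir_*,\quad \alpha_*=\sqrt{r_*^2-Y_*^2},\quad m_*=Y_*/r_*,\quad n_*=\alpha_*/r_* .$$

The initial condition $(q_0,\alpha_0)=(Z_*,\alpha_*)$ gives an exact solution with $Z(t)\equiv Z_*$, although the units with $\eta+f_r(Z_*)>0$ rotate forever; see Eq. (S8).

Equation (4) misses this state. At $Z_*$ the real part of its right-hand side equals $\alpha_*^2>0$ for both signs. Hence no rule for switching or averaging the signs can produce convergence to $Z_*$.

***Stability.—*** Evaluating Eq. (5) formally at the pole $\eta_0+i\delta$, with $m$ kept real, gives

$$\dot W=W^2+\eta_0+i\delta+f_r(Z)+imh,\qquad \dot m=\frac{(1-m^2)h}{\operatorname{Im}W}, \tag{7}$$

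where $Z=\operatorname{Re}W+im\operatorname{Im}W$ and $h=\Gamma+f_i(Z)$. Its equilibria with $\operatorname{Im}W>0$ and $|m|<1$ are the neutral points. System (7) is not an exact reduction in general, but its linearization turns out to be exact. In the coordinates $(\operatorname{Re}W,\operatorname{Im}W,r_*m/n_*)$ its Jacobian is

$$\mathsf L=\mathsf A+\mathsf B f'(Z_*)\mathsf B^{T},\quad 
\mathsf A=\begin{pmatrix}2X_*&-2r_*&0\\2r_*&2X_*&0\\0&0&0\end{pmatrix},\quad 
\mathsf B=\begin{pmatrix}1&0\\0&m_*\\0&n_*\end{pmatrix}, \tag{8}$$

where $f'$ is the real $2\times2$ Jacobian of $f$. We call $Z_*$ *stable* if all eigenvalues of $\mathsf L$ have negative real part. By the implicit function theorem, a stable neutral point survives small changes of $\eta_0,\delta,\Gamma$ and $C^1$-small changes of $f$.

Below, $\lesssim$ denotes an inequality up to a constant depending only on $f,\eta_0,\delta,\Gamma$ and $Z_*$.

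**Theorem 1.** *Let $Z_*$ be a stable neutral point. If*

$$\varepsilon=|q_0-Z_*|+|\alpha_0-\alpha_*|+\int_0^\infty(1+t)^6|I(t)|\,dt$$

*is sufficiently small, then Eq. (3) has a unique solution for all $t\ge0$, and*

$$|Z(t)-Z_*|\lesssim\frac{\varepsilon}{(1+t)^{6}},\qquad \Big|\int g\,\alpha(\eta,t)\,d\eta-\alpha_*\Big|\lesssim\varepsilon . \tag{9}$$

The mean width thus stays away from zero for an open set of initial conditions. The proof also covers small analytic dependence of the initial condition on $\eta$.

***Linear coupling.—*** Take $f=-JZ$ with $J>0$ and $\Gamma\ne0$. Case (ii) requires $Y_*=\Gamma/J$ and $X_*=-\delta/(2r_*)$, with

$$\eta_0=U(r_*),\qquad U(r)=r^2-\frac{\delta^2}{4r^2}-\frac{J\delta}{2r}.$$

The function $U$ increases from $-\infty$ to $\infty$ on $r>0$. So a neutral point exists, and is unique, exactly when $\eta_0>U(|\Gamma|/J)$. This is equivalent to $J>J_c$, where

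$$J_c^2=\frac{2\Gamma^2}{\eta_0+\sqrt{\eta_0^2+\delta^2+2\delta|\Gamma|}} . \tag{10}$$

The point is always stable, since for real $\xi\neq0$

$$\xi^T\mathsf L\xi=2X_*(\xi_1^2+\xi_2^2)-J\xi_1^2-J(m_*\xi_2+n_*\xi_3)^2<0 .$$

In case (i), the imaginary part of Eq. (4) shows that $Y$ and $h=\Gamma-JY$ have the same sign. Therefore $0<|Y|<|\Gamma|/J$ and $X=-(\delta+|\Gamma|-J|Y|)/(2|Y|)$. The real part gives $\eta_0=Y^2-X^2+JX$, which increases with $|Y|$ from $-\infty$ to $U(|\Gamma|/J)$. Such an equilibrium exists exactly when $J<J_c$.

For $J>J_c$, then, $Z_*$ is locally attracting, and it is the only possible limit of the mean field for any $q_0$ and $\alpha_0>0$. For example, $\eta_0=-2$, $\delta=J=2$ and $\Gamma=1$ give $Z_*=-1+i/2$ and $\alpha_*=\sqrt3/2$.

***Memory and a lower bound on the dimension.—*** Different histories lead to the same $Z_*$, but a macroscopic measurement can tell them apart. At time $s$, shift all units by the same infinitesimal amount. Then hold the drive at the value $f_r(Z_*)$ and record the change in $Z(t)$. This defines the susceptibility $\chi(t,s)$, a real $2\times2$ matrix. Any reduction valid for time-dependent drives must predict it.

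Along the exact solution $Z\equiv Z_*$ we find $\chi(s+\tau,s)=\chi_*(\tau)$, where

$$\chi_*(\tau)=\mathsf B^Te^{\tau\mathsf A}\mathsf B . \tag{11}$$

Now start from $(Z_*,\alpha_*)$, apply a pulse $I$ during $0\le t\le1$, and wait.

**Theorem 2.** *Let $Z_*$ be a stable neutral point with $Y_*\neq0$, and let $\varepsilon>0$ be sufficiently small. For pulses with $\|I\|_{L^2(0,1)}\le\varepsilon$, the limit $\chi_I(\tau)=\lim_{s\to\infty}\chi(s+\tau,s)$ exists and has the following properties.*

*(a) With $\beta=-3\delta\alpha_*^2Y_*/(2r_*^5)$,*

$$\big\|\partial_\tau^2(\chi_I-\chi_*)_{22}-\beta\operatorname{Im}I\big\|_{L^2(0,1)}\lesssim\|I\|_{L^1}. \tag{12}$$

*(b) Define*

$$E_d=\inf_{\mathcal E,\mathcal D}\ \sup_{\|I\|_{L^2}\le\varepsilon}\big\|\chi_I-\mathcal D(\mathcal E(I))\big\|_{L^2(0,1)},$$

*where $\mathcal E$ ranges over continuous maps from these pulses to $\mathbb R^d$ and $\mathcal D$ is arbitrary. Then, for all $d\ge1$,*

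$$\varepsilon\,d^{-2}\lesssim E_d\lesssim\varepsilon\,d^{-2}. \tag{13}$$

For a pulse of duration $\ell$, the right-hand side of Eq. (12) is at most $\sqrt\ell\,\|I\|_{L^2}$. A probe applied arbitrarily late therefore replays the waveform of a short imaginary pulse, as in a stimulated echo [9].

Any model with $d$ real variables whose state at $t=1$ depends continuously on the pulse supplies a map $\mathcal E$. By Eq. (13), no such model is exact, however long one waits. This includes system (7) and any continuous extension of the six-dimensional system of Ref. [6]. At fixed $\varepsilon$, storing the late-time susceptibility to accuracy $E$ takes of order $E^{-1/2}$ variables.

***Conclusions.—*** The sign condition of Ref. [6] cannot be removed by enlarging the reduced system. Already for linear coupling, the ensemble can tune itself to $h=0$. Its mean field and linear response there follow from three real ODEs, yet its memory is infinite-dimensional. In this regime the width in the ansatz (2) remains essential at all times.

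The firing-rate equations of Ref. [6] have a constant $h>0$ and are unaffected. Our stability result is local and concerns the thermodynamic limit within the ansatz. We have not proved that every solution converges for $J>J_c$, and the lifetime of the memory in finite or noisy ensembles remains open.

---

# Supplemental Material

We write $\langle v\rangle=1+|v|$ and identify $\mathbb C$ with $\mathbb R^2$ when matrices act. We move the constant $f_r(Z_\infty)$ (in Sec. I) or $f_r(Z_*)$ (afterwards) from $F$ into $\eta$, and recenter $g$ accordingly. The root $k=\sqrt\eta$ is taken in the closed first quadrant. By Eq. (6), the pole of $g$ in that quadrant is at $ik=W$, so

$$\int g\,ik\,d\eta=W . \tag{S1}$$

## I. Possible limits of the mean field

For locally integrable $F$, let $\Psi(t)\in\mathbb C^2$ solve

$$\ddot\Psi+(\eta+F)\Psi=0,\qquad \Psi(0)=(1,0),\quad\dot\Psi(0)=(-q_0,\alpha_0).$$

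The Wronskian of its components is $\alpha_0$, so $|\Psi|^2|\dot\Psi|^2=|\dot\Psi\cdot\bar\Psi|^2+\alpha_0^2$. Differentiation shows that

$$q=-\dot\Psi\cdot\bar\Psi/|\Psi|^2,\qquad\alpha=\alpha_0/|\Psi|^2 \tag{S2}$$

solve the ODEs in (3). In particular, these ODEs never blow up for a prescribed drive.

*Proof of Proposition 1.* Here $F\to ih_\infty$, and constants may depend on the solution. Let $[\cdot]_T$ denote the average over $[0,T]$, with $T\ge1$.

We have $[x]_T=-T^{-1}\ln|\Psi(T)|$. Gronwall's inequality for $|\dot\Psi|^2+\langle k\rangle^2|\Psi|^2$ bounds $|\Psi|$ and $|\dot\Psi|$ by $e^{O(\langle k\rangle T)}$. Since $|\Psi||\dot\Psi|\ge\alpha_0$, it follows that $[x]_T=O(\langle k\rangle)$.

For any $K>0$, Eq. (5) gives

$$\frac{d}{dt}\ln(w+iK)=w-iK+\frac{\eta-K^2+\operatorname{Re}F+imh}{w+iK}.$$

Taking imaginary parts and using $|w+iK|\ge K$, we obtain

$$[\,|y|\,]_T\le[r]_T\le\frac\pi T+K+\frac{|\eta-K^2|+[\,|F|\,]_T}{K}. \tag{S3}$$

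The choice $K=\langle k\rangle$ shows that $[q]_T=O(\langle k\rangle)$. This bound is integrable against $g$, and $Z_\infty=\lim_T\int g\,[q]_T\,d\eta$.

We now use the Poincaré–Perron theorem [14]: if a continuous coefficient $c(t)$ tends to $c_\infty\notin[0,\infty)$, then $\ddot\psi+c\psi=0$ has two solutions whose logarithmic derivatives tend to the two roots of $\lambda^2+c_\infty=0$. The growing solution occurs in $\Psi$, because the components of $\Psi$ are independent. By Eq. (S2), whenever $\eta+ih_\infty\notin[0,\infty)$, the center $q$ tends to the root of $z^2+\eta+ih_\infty=0$ with negative real part.

If $h_\infty\ne0$, this root is holomorphic and $O(\langle\eta\rangle^{1/2})$ in the half-plane $h_\infty\operatorname{Im}\eta\ge0$. Dominated convergence and the residue theorem give (i).

If $h_\infty=0$, then $q\to ik$ for $\eta<0$. For $\eta>0$, the logarithmic derivative of $|\dot\Psi|^2+\eta|\Psi|^2$ tends to zero, so the argument above gives $[x]_T\to0$. Also, Eq. (S3) with $K=k$ gives $\limsup_T[\,|y|\,]_T\le k$. Integrating and using Eq. (S1) yields (ii). ∎

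## II. The free evolution

### A. Explicit formulas

Fix a neutral point and put $p_*=(X_*,Y_*,\alpha_*)$. Let $\Phi_t$ be the flow of the ODEs in (3) with $F=0$, acting on $p=(x,y,\alpha)$. It conserves $m$ and $n$, and sends $w$ to $w_t=-\dot\psi_t/\psi_t$, where

$$\psi_t=C_t-wS_t,\qquad C_t=\cos kt,\qquad S_t=k^{-1}\sin kt .$$

For $0\le s\le t$, put $\zeta=(w-ik)/(w+ik)$ and define

$$\begin{aligned}
G_t&=w_t-ik=\frac{2ik\,\zeta e^{2ikt}}{1-\zeta e^{2ikt}},\\
D&=\frac{\partial w_t}{\partial w_s}=\frac{\psi_s^2}{\psi_t^2}=e^{2ik(t-s)}\Big(\frac{1-\zeta e^{2iks}}{1-\zeta e^{2ikt}}\Big)^2,\\
N_s&=\frac{(C_s-xS_s)^2+r^2S_s^2}{r}.
\end{aligned} \tag{S4}$$

For real $\eta$ and $p$ we have $N_s=1/\operatorname{Im}w_s$, and hence

$$|D|=N_s/N_t=\operatorname{Im}(G_tN_s)+kN_s\mathbf 1_{\eta>0}. \tag{S5}$$

By Eq. (5), the derivative of $q(t)$ with respect to a shift of $q(s)$, along the free trajectory starting at $p$, is

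$$\mathsf M(t,s;p)=\begin{pmatrix}\operatorname{Re}D&-m\operatorname{Im}D\\ m\operatorname{Im}D&m^2\operatorname{Re}D+n^2|D|\end{pmatrix}. \tag{S6}$$

For any drive, the Jacobian of the ODEs in (3) is $2x$ times the identity plus an antisymmetric matrix. The linearized flow from $s$ to $t$ therefore has norm $\exp\int_s^t2x=\alpha(t)/\alpha(s)$. In particular, $|\mathsf M|\le|D|$.

### B. Estimate on a shifted contour

Choose a small closed ball $\mathcal B\subset\mathbb C^3$ about $p_*$ on which $r,m,n$ are holomorphic, $\operatorname{Re}\alpha>0$, and $w=x+ir$ stays in a compact subset of the open second quadrant. For $k$ in the first quadrant, $ik$ lies in the closed second quadrant. Thus

$$1-|\zeta|^2=\frac{4\operatorname{Re}(w\,\overline{ik})}{|w+ik|^2}\gtrsim\frac{|k|}{\langle k\rangle^2}. \tag{S7}$$

At $k=0$ we have $\psi_t=1-wt\ne0$. So $\psi_t$ never vanishes, and $G_t,D,N_s$ are holomorphic in $k$ and $p$.

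Put $\nu_0=\min(1,|X_*|/2)$. On the half-strip $\operatorname{Re}k\ge0$, $0\le\operatorname{Im}k\le\nu_0$, the density $g$ has no pole and $|g\,d\eta|\lesssim\langle k\rangle^{-3}|dk|$. Let $\gamma_\nu$ be the ray $\operatorname{Im}k=\nu$, $\operatorname{Re}k\ge0$.

**Lemma 1.** *For $0<\nu\le\nu_0$ and $0\le s\le t$,*

$$\int_{\gamma_\nu}\sup_{p\in\mathcal B}\big(|D|+|G_tN_s|\big)\,|g\,d\eta|\lesssim\nu^{-3}e^{-2\nu(t-s)} .$$

*At fixed $t$, the same integral over the segment $\operatorname{Re}k=K$, $0\le\operatorname{Im}k\le\nu_0$, is $O(1/K)$.*

*Proof.* Put $t_1=\min(t,1)$. On $\gamma_\nu$ we have $|1-\zeta e^{2ikt}|\ge1-e^{-2\nu t}\gtrsim\nu t_1$ and $|N_s|\lesssim\nu^{-2}e^{2\nu s}$. Therefore

$$|D|+|G_tN_s|\lesssim\nu^{-3}e^{-2\nu(t-s)}\big(t_1^{-2}+|k|\,t_1^{-1}\big).$$

This proves the first claim for $t\ge t_0$, where $t_0>0$ is a small constant.

For $t<t_0$, the last factor has a uniformly bounded integral against $\langle k\rangle^{-3}|dk|$ over $|k|t\ge1/2$. Where $|k|t\le1/2$, we have $|\psi_t|\ge1/2$, $|\psi_s|+|N_s|\lesssim1$ and $|\dot\psi_t|\lesssim\langle k\rangle$. There $|D|+|G_tN_s|\lesssim\langle k\rangle$, which is integrable.

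On the vertical segment, Eq. (S7) gives $|D|+|G_tN_s|=O(K^2)$. ∎

### C. Residue calculation

Take $p=p_*$. At fixed $t$, the functions $G_t$, $D$ and $G_tN_s$ are $O(\langle k\rangle)$ above $\gamma_{\nu_0}$ and $O(\langle k\rangle^2)$ below it. We may thus close the contour in the first quadrant. At the pole $\zeta=0$, so

$$\int g\,G_t\,d\eta=\int g\,G_tN_s\,d\eta=0 .$$

By Eq. (S5), $\int g|D|\,d\eta$ is then independent of $t\ge s$, and it equals $1$ at $t=s$. Altogether,

$$\int g\,w_t\,d\eta=W_*,\qquad\int g\,D\,d\eta=e^{2W_*(t-s)},\qquad\int g\,|D|\,d\eta=1 . \tag{S8}$$

The first identity shows that $\Phi_tp_*$ has mean field $Z_*$ and mean width $\alpha_*$ at all times. It therefore solves the coupled system. The other two give $\int g\,\mathsf M(t,s;p_*)\,d\eta=\chi_*(t-s)$, with $\chi_*$ as in Eq. (11).

### D. Estimates for real $\eta$

For $\eta\ge0$ and real $p\in\mathcal B$, $N_t$ is a uniformly positive definite quadratic form in $(C_t,S_t)$. Also $C_t^2+S_t^2\ge\max(\cos^2kt,\langle k\rangle^{-2})$. It follows that

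$$\frac{N_t(p)}{N_t(p_*)}=1+O(|p-p_*|),\qquad |w_t|\lesssim\frac{\langle k\rangle^{3/2}}{|\cos kt|^{1/2}} . \tag{S9}$$

For $\eta=-\kappa^2\le0$, the free flow satisfies $\dot x\le x^2-\kappa^2$. Starting from $x\le0$, comparison gives $x(\tau)\le-\kappa\tanh\kappa\tau$. At every state with $x\le0$ we therefore have

$$|\nabla\Phi_\tau|\le\cosh^{-2}\kappa\tau,\qquad|\nabla^2\Phi_\tau|\lesssim\tau\cosh^{-2}\kappa\tau . \tag{S10}$$

For the second bound, note that the vector field has constant second derivatives. Variation of constants then bounds $|\nabla^2\Phi_\tau|$ by a multiple of

$$\int_0^\tau \exp\Big(2\int_\sigma^\tau x+4\int_0^\sigma x\Big)d\sigma\le\tau\exp\Big(2\int_0^\tau x\Big).$$

## III. Nonlinear stability

We allow a measurable initial state $p_0(\eta)$ that is real for real $\eta$ and holomorphic on $|\operatorname{Im}\sqrt\eta|\le\nu_0$. Let $\varepsilon_p$ be the supremum of $|p_0-p_*|$ over this region and the real axis. For such data, $\varepsilon_p$ replaces the first two terms of $\varepsilon$ in Theorem 1.

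We first prescribe the drive $F$ on an interval $[0,T]$ and denote the resulting mean field by $Z[F]$. Put

$$\|F\|=\int_0^T\langle t\rangle^6|F|\,dt,\qquad \|v\|_+=\|v\|+\sup_{t\le T}\langle t\rangle^6|v(t)|,\qquad\mu=\varepsilon_p+\|F\| .$$

We assume $\mu\le\mu_0$, a small constant. No constant below depends on $T$.

### A. The frame of the free flow

Let $P(\eta,t)$ be the actual state, and put $p(\eta,t)=\Phi_{-t}P(\eta,t)$. In this frame each unit obeys $\dot z=F(C_t-S_tz)^2$.

Under $\dot z=az^2+bz+c$, the parameters of the density (2) obey $\dot q=aq^2+bq+c-\bar a\alpha^2$ and $\dot\alpha=\alpha\operatorname{Re}(2aq+b)$ [6]. Hence the components $(\tilde q,\tilde\alpha)$ of $p$ satisfy

$$\dot{\tilde q}=F(C_t-S_t\tilde q)^2-\bar FS_t^2\tilde\alpha^2,\qquad\dot{\tilde\alpha}=-2\tilde\alpha\operatorname{Re}\big[FS_t(C_t-S_t\tilde q)\big]. \tag{S11}$$

Written in three real components, these equations are polynomial in $p,C_t,S_t$. In that form they extend to complex $p$ and $\eta$.

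Put $\nu_\sigma=\nu_0/\langle\sigma\rangle$. If $t\le\sigma$ and $|\operatorname{Im}k|\le\nu_\sigma$, then $|C_t|+|S_t|\lesssim\langle t\rangle$. For small $\mu_0$, the solution $p(\eta,\sigma)$ is therefore holomorphic on this region and stays in the ball concentric with $\mathcal B$ of half its radius. It satisfies

$$|p-p_*|\lesssim\mu,\qquad|\partial_\sigma p|\lesssim\langle\sigma\rangle^2|F(\sigma)| . \tag{S12}$$

For $\eta\le0$, the actual state satisfies $\dot x\le x^2+|F|$. So $v=-1/x$ obeys $\dot v\le1+|F|v^2$, with $0<v(0)\lesssim1$. For small $\mu_0$, a continuity argument gives $v(t)\le v(0)+t+1$. Thus $-x\gtrsim1/\langle t\rangle$, and Eq. (S10) applies at every actual state. In particular,

$$|P(\eta,t)-\Phi_tp_*|\le\frac{\varepsilon_p}{\cosh^2\kappa t}+\int_0^t\frac{|F(s)|\,ds}{\cosh^2\kappa(t-s)} . \tag{S13}$$

We record two consequences.

First, $|q|\lesssim\langle k\rangle$ for $\eta<0$, by Eq. (S13) and $|\psi_t|\ge\cosh\kappa t$. Together with Eq. (S9), this bounds the contribution of $|k|>K$ to $\int g|q|\,d\eta$ by $O(K^{-1/2})$, uniformly in $t$. So this integral is locally bounded and $Z[F]$ is continuous.

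Second, the ratio $\alpha(\eta,t)/\alpha(\eta,s)$ is at most $1$ for $\eta<0$. For $\eta\ge0$, Eq. (S9) bounds it by a constant times $|D(p_*)|$. The same bounds hold for $|\mathsf M(t,s;p(\eta,s))|$, and they are integrable by Eq. (S8). Interpolating linearly between two admissible drives gives

$$|Z[F_1](t)-Z[F_2](t)|\lesssim\int_0^t|F_1-F_2|\,ds . \tag{S14}$$

These majorants persist under a sufficiently small shift of all units at time $s$. Differentiation under the integral then gives

$$\chi(t,s)=\int g\,\mathsf M(t,s;p(\eta,s))\,d\eta . \tag{S15}$$

### B. The mean field under a prescribed drive

**Lemma 2.** *There are a real number $b_0$ and a real function $b$ such that*

$$Z[F](t)-Z_*=\int_0^t\chi_*(t-s)F(s)\,ds+ib_0+i\int_0^tb(s)h(s)\,ds+\omega(t),$$

*with $|b_0|\lesssim\varepsilon_p$, $\sup|b|\lesssim\mu$ and $\|\omega\|_+\lesssim\varepsilon_p+\mu^2$.*

*Proof.* Differentiate the center of $\Phi_tp(\eta,s)$ with respect to $s$, and integrate over $s$ and $\eta$. This gives

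$$Z[F](t)=Z[0](t)+\int_0^t\chi(t,s)F(s)\,ds .$$

Let $\Pi=\operatorname{diag}(0,1)$. By Eq. (S5),

$$\mathsf M=\mathsf M^\circ+n^2kN_s\mathbf 1_{\eta>0}\,\Pi,$$

where the entries of $\mathsf M^\circ$ are real linear combinations of the real and imaginary parts of $D$, $mD$, $m^2D$ and $n^2G_tN_s$. Thus

$$\chi(t,s)=\chi_*(t-s)+b(s)\Pi+\mathsf R(t,s),$$

with

$$b(s)=\int_{\eta>0}g\,k\,\big[n^2N_s\big]_{p_*}^{p(\eta,s)}d\eta,\qquad\mathsf R(t,s)=\int g\,\big[\mathsf M^\circ\big]_{p_*}^{p(\eta,s)}d\eta .$$

The brackets denote the difference between the values at the two arguments. For real $k>0$ we have $|\nabla_p(n^2N_s)|\lesssim1+k^{-2}$. Since $d\eta=2k\,dk$, Eq. (S12) gives $|b|\lesssim\mu$.

To estimate $\mathsf R$, join $p_*$ to $p_0(\eta)$ by a segment, and then follow $p(\eta,\sigma)$ for $0\le\sigma\le s$. Write the difference as an integral along this path. Truncate the $\eta$ integral at $\eta=K^2$ and exchange the two integrations. We may now choose a different contour for each $\sigma$. Put $\nu=\nu_\sigma$ and split the $\eta$ integral at $-\nu^2$.

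*The part $\eta<-\nu^2$.* Here $\mathsf M^\circ(t,s;p(\eta,\sigma))$ is a block of $\nabla\Phi_{t-s}$ evaluated at $\Phi_{s-\sigma}P(\eta,\sigma)$. By Eq. (S10), the $\sigma$ derivative of this point has norm at most $|F(\sigma)|$. Hence

$$|\partial_\sigma\mathsf M^\circ|\lesssim(t-s)e^{-2\nu(t-s)}|F(\sigma)|\lesssim\nu^{-1}e^{-\nu(t-s)}|F(\sigma)| .$$

*The part $\eta>-\nu^2$.* Here $k$ runs from $i\nu$ through $0$ to $K$. Take the real and imaginary parts outside the integral. The remaining integrands are holomorphic in the rectangle below $\gamma_\nu$, so we move the path to its other two sides. By Lemma 1 the vertical side vanishes as $K\to\infty$. Lemma 1, Cauchy's estimate in $p$, and Eq. (S12) bound the integral on $\gamma_\nu$ by a constant times

$$\nu^{-3}\langle\sigma\rangle^2|F(\sigma)|\,e^{-2\nu(t-s)} .$$

The initial segment is treated in the same way, with $\nu=\nu_0$ and velocity $p_0-p_*$. Adding the contributions,

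$$|\mathsf R(t,s)|\lesssim\varepsilon_pe^{-\nu_0(t-s)}+\int_0^s\langle\sigma\rangle^5|F(\sigma)|\,e^{-\nu_\sigma(t-s)}d\sigma . \tag{S16}$$

For $\sigma\le s\le t$ we have $\langle t\rangle/\langle s\rangle\le1+(t-s)/\langle\sigma\rangle$. The function $(\langle t\rangle/\langle s\rangle)^6e^{-\nu_\sigma(t-s)}$ is therefore $O(1)$, and its integral over $t\ge s$ is $O(\langle\sigma\rangle)$. Equation (S16) gives

$$\Big\|\int_0^t\mathsf R(t,s)F(s)\,ds\Big\|_+\lesssim\mu\|F\|\le\mu^2 .$$

It remains to treat $Z[0]$. The center of $\Phi_tp$ is

$$\operatorname{Re}(ik)+imk\mathbf 1_{\eta>0}+\operatorname{Re}G_t+i\operatorname{Im}(mG_t).$$

Take the difference between $p_0$ and $p_*$. The second term contributes $ib_0$, where $b_0=\int_{\eta>0}g\,k\,[m]_{p_*}^{p_0}\,d\eta=O(\varepsilon_p)$. The last two terms contribute $O(\varepsilon_pe^{-2\nu_0t})$. This follows from Eq. (S10) for $\eta<-\nu_0^2$, and from the same contour shift elsewhere, since $G_t=rG_tN_0$. ∎

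### C. Closing the feedback loop

*Proof of Theorem 1.* Now $F=f(Z)-f(Z_*)+I$. Consider a solution on $[0,T]$ with $\mu\le\mu_0$, and put $\Delta=Z-Z_*$. Lemma 2 gives $|\Delta|\lesssim\mu$, so

$$F=f'(Z_*)\Delta+I+O(\mu|\Delta|).$$

With $\mathbf e_3=(0,0,1)^T$, define $\xi(t)\in\mathbb R^3$ by

$$\dot\xi=\mathsf A\xi+\mathsf BF+n_*^{-1}bh\,\mathbf e_3,\qquad\xi(0)=n_*^{-1}b_0\,\mathbf e_3 .$$

Since $\mathsf A\mathbf e_3=0$ and $\mathsf B^T\mathbf e_3=(0,n_*)^T$, Lemma 2 says that $\Delta=\mathsf B^T\xi+\omega$. Therefore

$$\dot\xi=\mathsf L\xi+O\big(|\omega|+|I|+\mu|\Delta|+\mu|F|\big).$$

The matrix $e^{t\mathsf L}$ decays exponentially, and $\langle t\rangle\le\langle t-s\rangle\langle s\rangle$. Variation of constants gives

$$\|\Delta\|_+\lesssim\varepsilon+\mu^2+\mu\|\Delta\|_+,\qquad\mu\lesssim\varepsilon+\|\Delta\|_+ .$$

For small $\mu_0$ the nonlinear terms can be absorbed, leaving

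$$\mu+\|\Delta\|_+\lesssim\varepsilon . \tag{S17}$$

Choose $\varepsilon$ so small that this implies $\mu\le\mu_0/2$, and also $\varepsilon\le\mu_0/4$. By Eq. (S14), the map $Z\mapsto Z[f(Z)-f(Z_*)+I]$ is then a contraction on continuous extensions with $|Z-Z_*|\le1$ over a short further interval. The length of that interval is bounded below while $T$ stays bounded. Starting at $T=0$ and applying Eq. (S17) after each step gives a unique global solution and the first bound in Eq. (9).

For $\eta\ge0$ the width equals $n(p)/N_t(p)$. By Eq. (S9), this is $1+O(\varepsilon)$ times the width of $\Phi_tp_*$. For $\eta<0$ the two widths differ by $O(\varepsilon)$, by Eq. (S13). Equation (S8) now gives the second bound in Eq. (9). ∎

## IV. Memory

We prove Theorem 2. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for unweighted norms, and take $T=\infty$. Equation (S17) gives

$$\|F\|+\|F-I\|_+\lesssim\|I\|_1 . \tag{S18}$$

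By Eq. (S12), $p(\eta,s)$ converges uniformly on $\eta\ge0$ to a limit $p_\infty(k)=p_*+O(\|I\|_1)$.

### A. The late-time susceptibility

Fix $\tau=t-s$ and let $s\to\infty$ in Eq. (S15).

For $\eta<0$, Eqs. (S4) and (S13) show that the state tends to $(-\kappa,0,0)$. So $\mathsf M$ tends boundedly to $e^{-2\kappa\tau}$ times the identity.

On a compact interval of $k>0$, the matrix $\mathsf M$ is a continuous function of $k$, $p$ and the phase $e^{2iks}$. By the Riemann–Lebesgue lemma it may be replaced in the limit by its phase average at $p_\infty$. From Eq. (S4), the average of $D$ is $e^{2ik\tau}$. The average of $|D|$ is the Poisson integral

$$\frac{1+|\zeta|^2-2|\zeta|^2\cos2k\tau}{1-|\zeta|^2}=\cos2k\tau+\frac{|w|^2+k^2}{2kr}\,(1-\cos2k\tau).$$

The two ends of the range $k>0$ contribute negligibly. Near $k=0$, Eq. (S7) shows that $|D|\le[1+2k\tau/(1-|\zeta|)]^2$ is bounded. For $k\ge1$, Eqs. (S5) and (S9) give $|D|\lesssim\operatorname{Im}w_t(p_*)$. This positive function has phase average $k$, and its total integral is $r_*=\int_{\eta>0}gk\,d\eta$. Hence

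$$\limsup_{t\to\infty}\int_{k>K}g\operatorname{Im}w_t(p_*)\,d\eta\le r_*-\int_{1/K<k<K}g\,k\,d\eta,$$

and the right-hand side tends to zero as $K\to\infty$.

Using $\int g\,e^{2ik\tau}d\eta=e^{2W_*\tau}$, we conclude that

$$\chi_I(\tau)=\begin{pmatrix}\operatorname{Re}e^{2W_*\tau}&-\Theta_I(\tau)\\ \Theta_I(\tau)&\operatorname{Re}e^{2W_*\tau}+\Lambda_I(\tau)\end{pmatrix},$$

where

$$\Theta_I=\int_0^\infty2k\,g(k^2)\,m\sin2k\tau\,dk,\qquad\Lambda_I=\int_0^\infty\lambda_I(k)(1-\cos2k\tau)\,dk . \tag{S19}$$

Here $\lambda_I=g(k^2)(|w|^2+k^2)H$ with $H=\alpha^2/r^3$, and $m,w,H$ are evaluated at $p_\infty(k)$.

### B. Replay of the pulse

For real $k$ we have $|S_t|\lesssim\langle t\rangle/\langle k\rangle$. Every term of Eq. (S11) other than $FC_t^2$ contains a factor $S_t$. With $\hat h(k)=\int_0^\infty h(t)\cos2kt\,dt$, this gives

$$y_\infty=Y_*+\tfrac12\hat h(0)+\tfrac12\hat h(k)+O\Big(\frac{\|I\|_1}{\langle k\rangle}\Big),\qquad\alpha_\infty=\alpha_*+O\Big(\frac{\|I\|_1}{\langle k\rangle}\Big).$$

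The function $H$ depends only on $y$ and $\alpha$, and $\partial_yH(p_*)=2\beta/\delta$. Also $k^4g(k^2)=\delta/\pi+O(\langle k\rangle^{-2})$. Expanding $H$ about $(Y_*+\hat h(0)/2,\alpha_*)$, we obtain

$$k^2(\lambda_I-\lambda_0)=c_I+\frac\beta\pi\hat h(k)+v(k),\qquad|v(k)|\lesssim\|I\|_1\big(|\hat h(k)|+\langle k\rangle^{-1}\big),$$

where $c_I$ does not depend on $k$. By Plancherel's theorem and Eq. (S18), $\|\hat h\|_2\lesssim\varepsilon$. Thus $\|v\|_2\lesssim\|I\|_1$.

Insert this in Eq. (S19). The constant contributes $\pi c_I\tau$, whose second derivative vanishes for $\tau>0$. Cosine inversion gives $4\int_0^\infty\hat h\cos2k\tau\,dk=\pi h(\tau)$. Hence, in $L^2(0,\infty)$,

$$(\Lambda_I-\Lambda_0)''=\beta h+4\int_0^\infty v(k)\cos2k\tau\,dk .$$

The last term has $L^2$ norm $O(\|I\|_1)$. So does $h-\operatorname{Im}I$, by Eq. (S18). This proves (a).

### C. The number of variables

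*Lower bound.* We use the antipodal argument for nonlinear widths [15]. Fix a small $\ell>0$. Let $V$ be spanned by $d+1$ disjointly supported translates of a fixed smooth real bump, scaled to width $\ell/(d+1)$ and placed in $(0,\ell)$. Every $\theta\in V$ satisfies

$$\|\theta\|_1\le\sqrt\ell\,\|\theta\|_2,\qquad\|\theta''\|_2\lesssim\ell^{-2}d^2\|\theta\|_2 .$$

By the Borsuk–Ulam theorem, every continuous map from a $d$-sphere to $\mathbb R^d$ identifies two antipodal points. So there is $\theta\in V$ with $\|\theta\|_2=\varepsilon$ and $\mathcal E(i\theta)=\mathcal E(-i\theta)$. Two integrations by parts and Eq. (12) give

$$\int_0^1(\Lambda_{i\theta}-\Lambda_{-i\theta})\,\theta''\,d\tau=2\beta\varepsilon^2+O(\sqrt\ell\,\varepsilon^2).$$

Since $\beta\ne0$, we can fix $\ell$, independently of $d$ and $\varepsilon$, so that the error term is at most $|\beta|\varepsilon^2$. The Cauchy–Schwarz inequality then gives

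$$\|\chi_{i\theta}-\chi_{-i\theta}\|_{L^2(0,1)}\gtrsim\varepsilon d^{-2}.$$

Both pulses receive the same prediction, so one of the two errors is at least half this distance.

*Upper bound.* The matrix $\chi_I-\chi_*$ is determined by $\Lambda_I-\Lambda_0$ and $\Theta_I-\Theta_0$. Both are $O(\varepsilon)$ uniformly, by Eq. (S19). Their second derivatives are $O(\varepsilon)$ in $L^2(0,1)$. For $\Lambda$ this is part (a). For $\Theta$ it follows from Plancherel's theorem, since $k^3g(k^2)(m-m_*)=O(\varepsilon/\langle k\rangle)$.

For $d\ge4$, store the values of both functions at $\lfloor d/2\rfloor$ equally spaced points of $[0,1]$. Linear interpolation has $L^2$ error $O(\varepsilon d^{-2})$. For $d\le3$, predict $\chi_*$.

Finally, this encoding is continuous. By Eq. (S14) and Gronwall's inequality, $F$ depends continuously on $I$ in $L^1(0,T)$ for every finite $T$. By Eq. (S18), $\int_T^\infty\langle t\rangle^2|F|\,dt\lesssim T^{-4}$ uniformly in $I$. Equation (S11) then shows that $p_\infty$ depends continuously on $I$, uniformly in $k\ge0$. By Eq. (S19), so do the stored values. This proves (b). ∎
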